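# A Short Proof of the LASSO Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO Bandit of Bastani and Bayati learns personalized decisions from high-dimensional covariates with regret of order $Ks_0^2\sigma^2[(\log T)^2+\log T\log d]$. Its analysis rests on an oracle inequality for samples that contain an adaptively selected i.i.d. part. We give a short proof that avoids this selection. Sample covariance matrices are controlled only over sets of rounds fixed in advance, and the policy enters through a set inclusion. The only concentration result we quote is Hoeffding's inequality. The algorithm and assumptions are unchanged, and the explicit bound is no larger in any term. Two constants in the original statement need correction, as we show by counterexample.

*Key words:* contextual bandits, LASSO, forced sampling, regret analysis

## 1. Introduction

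Suppose that patients arrive one at a time, and each must be given one of $K$ treatments. The benefit of a treatment is linear in the patient's $d$ covariates, of which at most $s_0$ matter. The LASSO Bandit of Bastani and Bayati (2015), hereafter BB, handles this problem with two estimates per treatment. A coarse estimate, fitted to a few prescheduled trials, settles the clear cases. A fine estimate, fitted to all the data, settles the rest.

The fine estimate is hard to analyze because the policy chooses its data. BB extract an i.i.d. subsample whose membership depends on the success of earlier estimates. They bound its size with a martingale inequality and then apply an oracle inequality for partly i.i.d. designs. Their argument uses nineteen lemmas, two propositions and an auxiliary theorem, and it imports the underlying LASSO theory.

We prove the regret bound with two lemmas and two propositions, which include the LASSO theory. Three observations make this possible.

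1. The coarse estimates change only about once per doubling of time. While they are accurate, every unscheduled patient who clearly favors a treatment receives it. It therefore suffices to study the clear cases in a *deterministic* window of time. Their covariates have nothing to do with the policy.
2. One exponential supermartingale controls the noise, even though the sample size is random. The same two lemmas then serve both estimates.
3. The error bound for each arm is proportional to its number of plays, and these numbers sum to $t$. This bounds the *sum* of the errors and gives the linear dependence on $K$.

### 1.1. Related Literature

Forced sampling with two estimators, and its analysis under a margin condition, originate with Goldenshluger and Zeevi (2013). The work closest to ours is BB and its journal version (Bastani and Bayati 2020), which also modifies the algorithm to allow arms that are never optimal. From these papers we keep the overall plan, the good event for the coarse estimates, and the observation that discarding rows can only decrease an unnormalized Gram matrix. The journal version also treats the noise as a martingale. Wang et al. (2018), Wang and Cheng (2020) and Fan et al. (2023) extend BB's approach to other penalties and to batched feedback.

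Other analyses concern different algorithms. Li et al. (2022) give a simple treatment of explore-then-commit, whose regret is polynomial in $T$. Ariu et al. (2022) and Liu and Song (2025) obtain sharper rates by thresholding, under other assumptions. Lee et al. (2025) use the Gram matrix of the optimal arm in a model with one shared parameter, together with an induction over time.

Our individual tools are standard. Lemma 1 combines the usual basic inequality with the entrywise perturbation argument of van de Geer and Bühlmann (2009); see also Chapter 6 of Bühlmann and van de Geer (2011). The supermartingale in Lemma 2 is familiar from self-normalized bounds (de la Peña 1999, Abbasi-Yadkori et al. 2011). Discarding an initial period is also a common device. Our contribution is the short argument assembled from these tools.

**Structure of the Paper:** The model and algorithm are recalled in §2 and §3. The theorem and the steps of its proof are stated in §4, and §5 concludes. The Appendix contains the proofs and the counterexamples.

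## 2. Problem Formulation

Write $[k]=\{1,\dots,k\}$. Intervals of time denote sets of integers, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix. For $I\subseteq[d]$, the vector $v(I)$ agrees with $v$ on $I$ and vanishes elsewhere.

Arm $i\in[K]$ has an unknown parameter $\beta_i\in\mathbb R^d$ whose support $I_i$ has at most $s_0$ elements. The contexts $X_1,X_2,\dots$ are i.i.d. copies of a random vector $X$. In round $t$ the decision-maker sees $X_t$, plays an arm $\pi_t$, and receives $Y_t=X_t^\top\beta_{\pi_t}+\epsilon_{\pi_t,t}$. The variables $\epsilon_{i,t}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the contexts. The cumulative expected regret is

$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_i X_t^\top\beta_i-X_t^\top\beta_{\pi_t}\Big].$$

## 3. Algorithm

### 3.1. LASSO Estimation

For a nonempty set $S$ of rounds and $\lambda>0$, let

$$\hat\beta(S,\lambda)\in\arg\min_\beta\Big\{\frac1{|S|}\sum_{s\in S}(Y_s-X_s^\top\beta)^2+\lambda\|\beta\|_1\Big\},\qquad \hat\Sigma(S)=\frac1{|S|}\sum_{s\in S}X_sX_s^\top .$$

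Ties, here and below, are broken by any measurable rule that uses only data already observed.

### 3.2. Description of Algorithm

The inputs are an integer $q\ge1$, a margin $h>0$, and penalties $\lambda_1$ and $\lambda_{2,t}$. Put $B=Kq$.

**Forced Rounds:** For each $n\ge0$, the arms take turns playing $q$ consecutive rounds of the block $((2^n-1)B,\,2^nB]$. The number $f(t)$ of forced rounds in $[t]$ thus satisfies

$$f(t)\le B\big(1+\log_2(1+t/B)\big).\tag{1}$$

**Free Rounds:** The remaining rounds form the stretches $F_n=(2^nB,\,(2^{n+1}-1)B]$, $n\ge1$. Throughout $F_n$, each arm has exactly $(n+1)q$ forced samples.

**Execution:** Let $\mathcal S_{i,t}$ be the set of rounds in $[t]$ in which arm $i$ is played, and let $\mathcal T_{i,t}\subseteq\mathcal S_{i,t}$ be the forced ones. In a free round $t+1$, arm $i$ *passes the test* if

$$X_{t+1}^\top\hat\beta(\mathcal T_{i,t},\lambda_1)\ge \frac h2+\max_{j\ne i}X_{t+1}^\top\hat\beta(\mathcal T_{j,t},\lambda_1).$$

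At most one arm can pass, and if one does, it is played. Otherwise the algorithm plays an arm maximizing $X_{t+1}^\top\hat\beta(\mathcal S_{i,t},\lambda_{2,t})$.

## 4. Regret Analysis

### 4.1. Assumptions

We use BB's four assumptions. All constants are positive.

**Assumption 1 (parameter set).** $\|X\|_\infty\le x_{\max}$, and $\|\beta_i\|_1\le b$ for every $i$.

**Assumption 2 (margin condition).** $\Pr[|X^\top(\beta_i-\beta_j)|\le\kappa]\le C_0\kappa$ whenever $i\ne j$ and $0<\kappa\le\kappa_0$.

As BB do, we take $C_0\ge1/\kappa_0$, so that this inequality holds for all $\kappa>0$.

**Assumption 3 (arm optimality).** Each set $U_i=\{x:\min_{j\ne i}x^\top(\beta_i-\beta_j)\ge h\}$ satisfies $\Pr[X\in U_i]\ge p_*$.

**Assumption 4 (compatibility condition).** Let $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$. For every $i$ and every $v$ with $\|v(I_i^c)\|_1\le3\|v(I_i)\|_1$,

$$v^\top\Sigma_iv\ge\phi_0^2\,\|v(I_i)\|_1^2/s_0 .$$

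### 4.2. Main Result

Fix any $C_1$ with $0<C_1\le \phi_0^4/(128s_0^2\sigma^2x_{\max}^2)$, and define

$$\eta=\frac{\phi_0^2}{32s_0x_{\max}^2},\qquad C_3=\frac{1024KC_0x_{\max}^2}{p_*^3C_1},\qquad q_0=\max\Big\{\frac{\log d}{p_*\eta^2},\ \frac{256x_{\max}^2\log d}{h^2p_*^2C_1}\Big\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold, with $K\ge2$ and $\log d>1$. Take $q\ge4q_0$ and*

$$\lambda_1=\frac{\phi_0^2p_*h}{64s_0x_{\max}},\qquad\lambda_{2,t}=\frac{\phi_0^2}{2s_0}\sqrt{\frac{\log t+\log d}{p_*C_1t}}.$$

*Then, for every $T\ge1$,*

$$R_T\le\frac{C_3}{32}(\log T)^2+\Big[8Kqbx_{\max}+\frac{C_3}{16}\log d\Big]\log T+2q^2K^2bx_{\max}.$$

For comparison, BB state the following bound for $T\ge(Kq)^2$, with a further constant $C_4>0$:

$$\frac{C_3}{2}(\log T)^2+\big[2Kbx_{\max}(6q+1)+C_3\log d\big]\log T+2q^2K^2bx_{\max}+3K+C_4 .$$

Take the largest allowed $C_1$ and $q=4\lceil q_0\rceil$, with $\sigma$ bounded away from zero. The terms that grow with $T$ are then $O(Ks_0^2\sigma^2[(\log T)^2+\log T\log d])$, which is BB's rate.

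**The Constants:** BB's displays of $C_1$ and $C_3$ are not mutually consistent. We read their $C_1$ as $\phi_0^4/(128s_0^2\sigma^2)$, from their Lemma 2. Our formula for $C_3$ is the one their proof yields on substituting $p=p_*/2$ and $n=p_*t/4$ in their Theorem 2. We then make two corrections, both of which also appear, with other numerical factors, in the journal version.

- The denominator of $C_1$ contains $x_{\max}^2$. BB take this constant from a result for covariates of unit scale.
- The entry $\log d/(p_*\eta^2)$ of $q_0$ replaces BB's entries $8/(p_*(C_2\wedge p_*))$ and $4x_{\max}\log d/(p_*C_2)$, where $C_2=\eta/12$. Their argument also needs the square: their Lemma 6 bounds a term of order $\sqrt{C_2}$ by one of order $C_2$.

Appendix C shows that undoing either correction makes the theorem false. Neither correction is needed when $x_{\max}\le1$ and $p_*h^2x_{\max}^2\le32\sigma^2$. In that range BB's $C_1$ is admissible, and the second entry of our $q_0$, which is also theirs, dominates the first. Outside that range we claim only the corrected statement.

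### 4.3. Key Steps in the Proof of Theorem 1

#### 4.3.1. A Deterministic Oracle Inequality

Fix an arm $i$. We use one condition on the design over a set $V$ of rounds, and one on the noise over a set $S$:

$$\|\hat\Sigma(V)-\Sigma_i\|_\infty\le\eta x_{\max}^2,\tag{G}$$

$$\Big\|\sum_{s\in S}\epsilon_{i,s}X_s\Big\|_\infty\le\frac{\lambda|S|}4.\tag{N}$$

**Lemma 1.** *Let $\emptyset\ne V\subseteq S\subseteq\mathcal S_{i,t}$. If (G) and (N) hold, then*

$$\|\hat\beta(S,\lambda)-\beta_i\|_1\le\frac{4s_0\lambda}{\phi_0^2}\cdot\frac{|S|}{|V|}.$$

We always take $V$ to be $W_i=\{s\in W:X_s\in U_i\}$ for a deterministic set $W$ of rounds. The size of $W_i$ is binomial. Since $1-e^{-\gamma}\ge\gamma-\gamma^2/2$, we have

$$\mathbb E\,e^{-\gamma|W_i|}\le\exp\big[-p_*|W|(\gamma-\gamma^2/2)\big]\qquad(\gamma\ge0).\tag{2}$$

**Lemma 2.** *(a) Let $W$ be finite, nonempty and deterministic. With probability at least $1-2d^{\,2-|W|/q}$, we have $|W_i|\ge p_*|W|/2$ and (G) holds for $V=W_i$.*

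*(b) Let $S$ be $\mathcal T_{i,t}$ or $\mathcal S_{i,t}$, and let $m\ge0$ be a function of the contexts. With $\gamma=4s_0^2C_1\lambda^2/\phi_0^4$,*

$$\Pr\big[\,|S|\ge m\text{ and (N) fails}\,\big]\le2d\,\mathbb E\,e^{-\gamma m}.$$

#### 4.3.2. Oracle Inequalities for the Two Estimators

Let $A_n$ be the event that all $K$ forced-sample estimates used during $F_n$ have $\ell_1$ error at most $h/(4x_{\max})$. On $A_n$, they estimate every difference of two mean rewards to within $h/2$. Hence, on $A_n$ and in every round $s\in F_n$,

$$\text{an arm that passes the test is optimal, and arm $i$ passes whenever }X_s\in U_i.\tag{3}$$

Put $\ell_t=\log(td)$ and $\tau_n=2^{n+1}B$, and define

$$D_t=\bigcap_{n\ge1:\ \tau_n>t/\ell_t}A_n .$$

Since $F_n$ ends before $\tau_n$, on $D_t$ statement (3) holds in every free round after $t/\ell_t$.

**Proposition 1.** *We have $\Pr[A_n^c]\le8K\,3^{-n}$ for all $n\ge1$, and $\sum_{t\ge1}\Pr[D_t^c]\le B^2/2$.*

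Next let $\delta_{i,t}=\|\hat\beta(\mathcal S_{i,t},\lambda_{2,t})-\beta_i\|_1$, and define

$$E_t=\Big\{\sum_{i=1}^K\delta_{i,t}\le8\sqrt{\frac{\ell_t}{p_*^3C_1t}}\Big\}.$$

**Proposition 2.** *If $t\ge q^2$ and round $t+1$ is free, then $\Pr[D_t\cap E_t^c]\le10K/t$.*

The proof takes $W$ to be the free rounds in $(t/\ell_t,t]$. On $D_t$, statement (3) gives $W_i\subseteq\mathcal S_{i,t}$, so Lemma 1 applies. We never condition on $D_t$, so its dependence on the data is harmless.

#### 4.3.3. Bounds on the Cumulative Expected Regret

Every round falls under at least one row of Table 1. The last three rows concern free rounds $t+1$ with $t\ge q^2$.

**Table 1. Contributions to the regret**

| Rounds | Bound |
|---|---|
| The first $q^2$ | $2bx_{\max}\cdot B^2/4$ |
| Forced | $2bx_{\max}\cdot3B\log T$ |
| $D_t$ fails | $2bx_{\max}\cdot B^2/2$ |
| $D_t$ holds and $E_t$ fails | $2bx_{\max}\cdot B\log T$ |
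| $D_t$ and $E_t$ hold | $\frac{C_3}{16}\big[\frac12(\log T)^2+\log d\log T\big]$ |

## 5. Conclusions and Future Work

The LASSO Bandit can be analyzed without any concentration inequality for an adaptively selected Gram matrix. Normality was used only through $\mathbb Ee^{\theta\epsilon}\le e^{\theta^2\sigma^2/2}$, so the theorem also holds for independent $\sigma$-sub-Gaussian noise. We leave open whether the first entry of $q_0$ can be reduced to order $\log d/(p_*\eta)$, which would matter only when the noise is small.

## Appendix. Proof of Main Result

We first record that $q$ is large. The sets $U_i$ are disjoint, so $p_*\le1/K$. They are nonempty, so some $\beta_i$ is nonzero. Applying Assumption 4 to a coordinate vector $e_j$ with $j\in I_i$ gives $\phi_0^2\le s_0x_{\max}^2$, that is, $\eta\le1/32$. Therefore

$$q\ge\frac{4096\log d}{p_*}\ge4096K\log d\ge8192.\tag{4}$$

Note also that $d\ge3$.

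### A. Oracle Inequalities

#### A.1. Proof of Lemma 1

Let $v=\hat\beta(S,\lambda)-\beta_i$ and $a=\|v(I_i)\|_1$. The triangle inequality on $I_i$ gives $\|\beta_i\|_1-\|\beta_i+v\|_1\le2a-\|v\|_1$. Comparing the LASSO objective at $\beta_i+v$ and at $\beta_i$, and using (N), we obtain

$$0\le v^\top\hat\Sigma(S)v\le\frac\lambda2\|v\|_1+\lambda(2a-\|v\|_1)=2\lambda a-\frac\lambda2\|v\|_1.$$

Thus $\|v\|_1\le4a$, and Assumption 4 applies to $v$. Dropping the rounds outside $V$ and using (G),

$$\frac{|S|}{|V|}\,v^\top\hat\Sigma(S)v\ \ge\ v^\top\hat\Sigma(V)v\ \ge\ \frac{\phi_0^2a^2}{s_0}-\eta x_{\max}^2(4a)^2=\frac{\phi_0^2a^2}{2s_0}.$$

With $\mu=\phi_0^2|V|/(2s_0|S|)$, the two displays give $\frac\lambda2\|v\|_1\le2\lambda a-\mu a^2\le\lambda^2/\mu$. This is the claim. ∎

#### A.2. Proof of Lemma 2

(a) Markov's inequality and (2) with $\gamma=1/2$ give $\Pr[|W_i|<p_*|W|/2]\le e^{-p_*|W|/8}$.

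Given the set $W_i$, its contexts are i.i.d. with the law of $X$ conditioned on $U_i$. By Hoeffding (1963), the mean of $k$ independent variables in $[-c,c]$ differs from its expectation by more than $\eta c$ with probability at most $2e^{-k\eta^2/2}$. Apply this to the $d(d+1)/2$ distinct entries of $\hat\Sigma(W_i)$, with $c=x_{\max}^2$ and $k=|W_i|\ge p_*|W|/2$. The total failure probability is at most

$$e^{-p_*|W|/8}+d(d+1)e^{-p_*\eta^2|W|/4}\le2d^2e^{-p_*\eta^2|W|/4}\le2d^{\,2-|W|/q},$$

because $q\ge4\log d/(p_*\eta^2)$.

(b) Condition on all the contexts. This fixes $m$, and whether $s\in S$ is then determined by the noise before round $s$. Fix a coordinate $j$ and a sign, and put $\theta=\lambda/(4\sigma^2x_{\max}^2)$. Integrating out the noise one round at a time, last round first, shows that

$$M=\prod_{s\in S}\exp\big(\pm\theta\epsilon_{i,s}X_{s,j}-\theta^2\sigma^2x_{\max}^2/2\big)$$

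has conditional mean at most 1. If $\pm\sum_{s\in S}\epsilon_{i,s}X_{s,j}>\lambda|S|/4$ and $|S|\ge m$, then

$$\log M\ge\frac{\lambda^2|S|}{32\sigma^2x_{\max}^2}\ge\gamma m,$$

by the upper bound on $C_1$. By Markov's inequality this has conditional probability at most $e^{-\gamma m}$. Sum over the $2d$ choices of coordinate and sign, and average over the contexts. ∎

#### A.3. Proof of Proposition 1

Fix $i$, and let $W=S$ be the set of its $(n+1)q$ forced rounds before $F_n$. For $\lambda=\lambda_1$ we have

$$\gamma=\frac{C_1p_*^2h^2}{1024x_{\max}^2}\ge\frac{\log d}q.$$

Apply Lemma 2 with $m=|S|$. Outside an event of probability $2d^{1-n}+2d^{-n}\le8\cdot3^{-n}$, Lemma 1 with $V=W_i$ bounds the error by $8s_0\lambda_1/(\phi_0^2p_*)=h/(8x_{\max})$. A union bound over the arms proves the first claim.

The event $A_n$ enters $D_t$ only if $t<\tau_n\ell_t$. Since $\log y\le y/2$, we have $\tau_n\ell_t\le\tau_n\log(\tau_nd)+t/2$. So $A_n$ enters $D_t$ only for $t<2\tau_n\log(\tau_nd)$, and

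$$\sum_{t\ge1}\Pr[D_t^c]\le32KB\sum_{n\ge1}(2/3)^n\log(2^{n+1}Bd)=64KB\log(16Bd).$$

By (4), $\log(16Bd)\le2\log q+\log d\le q/128$. The sum is therefore at most $B^2/2$. ∎

#### A.4. Proof of Proposition 2

Write $\ell=\ell_t$ and $f=f(t)$. Since $t\ge q^2\ge32B$, we have $\ell\ge4$, and (1) gives $f\le t/4$. Also, using $\log t\le4t^{1/4}$, $\log d\le q\le\sqrt t$ and (4),

$$\ell^2\le2(\log t)^2+2(\log d)^2\le34\sqrt t\,\log d\le p_*t.\tag{5}$$

Let $W$ be the set of free rounds in $(t/\ell,t]$. It is deterministic, and $|W|+f\ge t-t/\ell$. In particular $|W|\ge t/2$. Fix an arm $i$.

*Design.* By Lemma 2(a), $|W_i|\ge p_*t/4$ and (G) holds for $V=W_i$, except with probability at most

$$2d^{\,2-t/(2q)}\le2\cdot3^{\,2-\sqrt t/2}\le1/t.$$

*Noise.* On $D_t$ we have $W_i\subseteq\mathcal S_{i,t}$, by (3). Since round $t+1$ is free, arm $i$ also has $f/K\ge p_*f$ forced samples. Hence $|\mathcal S_{i,t}|\ge m:=|W_i|+p_*f$ on $D_t$. For $\lambda=\lambda_{2,t}$ we have $\gamma=\ell/(p_*t)$. By Lemma 2(b), (2) and (5), the probability that $D_t$ holds and (N) fails for $S=\mathcal S_{i,t}$ is at most

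$$2d\exp\Big[-\gamma p_*(|W|+f)+\frac{p_*t\gamma^2}2\Big]\le2d\exp\Big[-\ell+1+\frac{\ell^2}{2p_*t}\Big]\le\frac{2e^{3/2}}t<\frac9t.$$

Taking a union bound over the arms, Lemma 1 applies to all of them on $D_t$, outside an event of probability $10K/t$. Since $\sum_i|\mathcal S_{i,t}|=t$, it gives

$$\sum_i\delta_{i,t}\le\frac{4s_0\lambda_{2,t}}{\phi_0^2}\sum_i\frac{|\mathcal S_{i,t}|}{p_*t/4}=\frac{16s_0\lambda_{2,t}}{\phi_0^2p_*}=8\sqrt{\frac{\ell}{p_*^3C_1t}}.\qquad∎$$

### B. Bounding the Regret

**Proof of Theorem 1.** No round costs more than $2bx_{\max}$, so we may assume $T>q^2$. The first four rows of Table 1 follow, in order, from:

- the inequality $q^2\le B^2/4$;
- the bound $f(T)\le B(1+\log_2T)\le3B\log T$, given by (1);
- Proposition 1;
- Proposition 2, together with $\sum_{t=q^2}^{T-1}10K/t\le B\log T$.

For the last row, consider a free round $t+1$ with $t\ge q^2$. Put $\kappa_{ij}=x_{\max}(\delta_{i,t}+\delta_{j,t})$. Suppose that $D_t$ holds, arm $i$ is optimal, and a suboptimal arm $j$ is played. By (3), no arm passed the test. The all-sample estimates therefore ranked $j$ at least as high as $i$, so

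$$0<X_{t+1}^\top(\beta_i-\beta_j)\le\kappa_{ij}.$$

The loss in this round, multiplied by the indicator of $D_t\cap E_t$, is thus at most

$$\mathbf 1_{E_t}\sum_{i<j}\kappa_{ij}\,\mathbf 1\big\{|X_{t+1}^\top(\beta_i-\beta_j)|\le\kappa_{ij}\big\}.$$

The event $E_t$ and the numbers $\kappa_{ij}$ are determined by the first $t$ rounds, which are independent of $X_{t+1}$. By Assumption 2, the expectation of this expression given those rounds is at most

$$\mathbf 1_{E_t}\,C_0\sum_{i<j}\kappa_{ij}^2\ \le\ \mathbf 1_{E_t}\,C_0x_{\max}^2(K-1)\Big(\sum_i\delta_{i,t}\Big)^2\ \le\ \frac{C_3}{16}\cdot\frac{\ell_t}t.$$

The first inequality uses $\delta_{i,t}+\delta_{j,t}\le\sum_k\delta_{k,t}$ and the fact that each arm lies in $K-1$ pairs.

Finally, $\log(ud)/u$ decreases for $u\ge1$, so

$$\sum_{t=q^2}^{T-1}\frac{\ell_t}t\le\int_1^T\frac{\log(ud)}u\,du=\frac12(\log T)^2+\log d\log T.$$

This proves the last row. Adding the five rows proves the theorem. ∎

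### C. Why the Two Constants Need Correction

This section is not used in the proof of Theorem 1.

Let $K=2$, let $X$ be uniform on $\{-a,a\}^d$, and let $\beta_1=-\beta_2=e_J/a$ for some $J\in[d]$. Assumptions 1–4 hold with

$$s_0=h=C_0=\kappa_0=1,\qquad p_*=1/2,\qquad x_{\max}=\phi_0=a,\qquad b=1/a.$$

Each wrong decision costs 2. We draw $J$ uniformly; a lower bound on the average regret then holds for some fixed $J$. In each case below, the claimed bound is at most $c(\log T)^2$ for an absolute constant $c$. For every fixed $T$, however, the average regret is at least $T/2$ in the limit. This is a contradiction for large $T$.

**The original $q_0$.** Take $a=1/\log d$ and let $d\to\infty$. The two entries of BB's $q_0$ quoted in §4.2 equal 6144 and 3072. Choose $\sigma$ so small that the remaining entry and $C_3\log d$ are at most 1. Then $q=4\lceil q_0\rceil$ is an absolute constant, and so is $C_4$, which depends only on $p_*$ and $C_2$.

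Now give the learner all past noiseless rewards. Before round $t$, the index $J$ is uniform over the coordinates consistent with them. There are $1+\mathrm{Bin}(d-1,2^{1-t})$ such coordinates, and their entries in $X_t$ have independent fair signs. The probability of a wrong decision therefore tends to $1/2$, and the average regret tends to $T$.

**The original $C_1$.** Use our formula for $q_0$, but with $C_1=\phi_0^4/(128s_0^2\sigma^2)$. Take $d=3$ and $\sigma=a\to\infty$. Then $q_0$ and $C_3$ are absolute constants.

The mean rewards are $\pm1$. Hence the laws of the first $T$ observations under the three values of $J$ approach one another in total variation. Without information about $J$, the best rule follows the majority sign of $X_t$ and errs with probability $1/4$. The limit inferior of the average regret is therefore at least $T/2$.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24, 2312–2320.

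Ariu, K., K. Abe, A. Proutière. 2022. Thresholded Lasso bandit. *International Conference on Machine Learning*. arXiv:2010.11994.

Bastani, H., M. Bayati. 2015. Online decision-making with high-dimensional covariates. Working paper, Stanford University.

Bastani, H., M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* 68(1), 276–294.

Bühlmann, P., S. van de Geer. 2011. *Statistics for High-Dimensional Data*. Springer.

de la Peña, V. H. 1999. A general class of exponential inequalities for martingales and ratios. *Annals of Probability* 27(1), 537–564.

Fan, J., Z. Wang, Z. Yang, C. Ye. 2023. Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* 3(1), 230–261.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

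Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *International Conference on Learning Representations*. arXiv:2406.00823.

Li, W., A. Barik, J. Honorio. 2022. A simple unified framework for high dimensional bandit problems. *International Conference on Machine Learning*. arXiv:2102.09626.

Liu, J., Y. Song. 2025. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

van de Geer, S., P. Bühlmann. 2009. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3, 1360–1392.

Wang, C.-H., G. Cheng. 2020. Online batch decision-making with high-dimensional covariates. arXiv:2002.09438.

Wang, X., M. M. Wei, T. Yao. 2018. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *International Conference on Machine Learning*.
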